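# Monotone Fits: An Elementary Proof of the Error Bound for Lasso Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for the QuanDA classifier of Tang, Gu and Wang (2025) is a finite-sample error bound for lasso-penalized quantile regression. Its proof controls the supremum of an empirical process by symmetrization, contraction and concentration. We give a short proof that needs no such supremum. Raising one response cannot lower its own fitted value, and this fact bounds the expected optimism of the check loss by a linear statistic. A first-moment calculation then yields the theorem, with the original constants, growth condition and failure probability. As in the original proof, we condition on the design. The only result quoted is Hoeffding's inequality.

## 1 Introduction

Sparse quantile regression is a standard tool for data with more features than observations. Tang et al. (2025) apply it to imbalanced classification. Their method, QuanDA, adds uniform noise to the binary labels and fits a lasso quantile regression at a level determined by the class proportions. Their main result, Theorem 3.1, bounds the estimation error at the rate $\sqrt{s\log p/n}$, for $n$ observations and $p$ features of which $s$ are active.

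The difficulty is that the empirical loss is piecewise linear. Its expectation has curvature, but this must be exploited at a point that depends on the data. The proofs we know do so through a uniform deviation bound, and they fall into two groups.

The first group uses symmetrization and the contraction principle of Ledoux and Talagrand (1991). It includes van de Geer (2008), Belloni and Chernozhukov (2011), Gu and Zou (2020), and Tang et al. (2025), who finish with Massart's concentration inequality. Madrid Padilla and Chatterjee (2022) shorten this route for constrained estimators by finishing with Markov's inequality, which gives polynomial tails. A recent contraction principle of Khribch and Chérief-Abdellatif (2026) avoids symmetrization for centered random coefficients. The second group covers the sparse vectors by nets, under further conditions on the design (Wang, 2013).

In this paper we compare the empirical and expected losses at a single random point, and only in expectation. The resulting proof has three features. First, replacing one observation by its median gives the comparison in a few lines, with no ghost sample, auxiliary randomization or net. Second, no concentration inequality for a supremum is needed. The penalty absorbs the noise up to level $\lambda$, and what remains has an exponentially small mean. Third, the constants and the probability of the original theorem are retained. We read its hypotheses as its proof uses them, and Section 3 spells this out.

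Section 2 derives the comparison, Section 3 states the theorem, and Section 4 concludes. The proof is completed in Section S1 of the supplement. Section S2 gives two examples concerning the hypotheses and plays no part in the proof.

## 2 Methodology

### 2.1 Background and motivation

Fix $\tau\in(0,1)$, $\lambda>0$ and design points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$. Given responses $z_1,\dots,z_n$, let

$$
(\widehat\alpha,\widehat{\boldsymbol\beta})\in\arg\min_{\alpha,\boldsymbol\beta}\ \frac1n\sum_{i=1}^n\rho_\tau(z_i-\alpha-\mathbf x_i^\top\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1, \tag{1}
$$

where $\rho_\tau(u)=u(\tau-\mathbb I(u<0))$. In QuanDA, $z_i=y_i+U_i$ with $y_i\in\{0,1\}$ and $U_i$ uniform on $[0,1)$.

Let $(\alpha^*,\boldsymbol\beta^*)$ be the true coefficients. The errors $e_i=z_i-\alpha^*-\mathbf x_i^\top\boldsymbol\beta^*$ are assumed independent, with continuous distribution functions $F_i$. Write

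$$
\theta=(\delta,\boldsymbol\Delta)=(\alpha-\alpha^*,\boldsymbol\beta-\boldsymbol\beta^*),\qquad h_i(\theta)=\delta+\mathbf x_i^\top\boldsymbol\Delta,\qquad \|\theta\|_n^2=\frac1n\sum_{i=1}^nh_i(\theta)^2 .
$$

The function $u\mapsto\rho_\tau(e_i-u)$ has right derivative $\mathbb I(e_i\le u)-\tau$. Hence the objective in (1), minus its value at the truth, is

$$
G(\theta)=\frac1n\sum_{i=1}^n\int_0^{h_i(\theta)}\big[\mathbb I(e_i\le u)-\tau\big]\,du+\lambda\big(\|\boldsymbol\beta^*+\boldsymbol\Delta\|_1-\|\boldsymbol\beta^*\|_1\big). \tag{2}
$$

This function is convex and $G(0)=0$, so the estimation error $\widehat\theta$ satisfies $G(\widehat\theta)\le0$. Let $\bar G$ be the pointwise expectation of $G$, obtained by putting $F_i(u)$ in place of $\mathbb I(e_i\le u)$. The value of $\bar G-G$ at a fitted parameter is the *optimism* of that fit.

### 2.2 From monotonicity to optimism

Let $\Theta\subset\mathbb R^{p+1}$ be a nonrandom, nonempty compact set, not necessarily convex. Let $\widetilde\theta$ minimize $G$ over $\Theta$. We break ties by a fixed order, choosing the minimizer for which $(-\|\theta\|_n,\delta,\Delta_1,\dots,\Delta_p)$ is lexicographically smallest.[^1]

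Let $\gamma_i$ be a median of $F_i$. Set $\sigma_i=1$ if $e_i>\gamma_i$ and $\sigma_i=-1$ otherwise. The $\sigma_i$ are independent uniform signs determined by the data.

**Lemma 2.1.** *The expected optimism of $\widetilde\theta$ satisfies*

$$
\mathbb E\big[\bar G(\widetilde\theta)-G(\widetilde\theta)\big]\le\mathbb E\Big[\frac1n\sum_{i=1}^n\sigma_ih_i(\widetilde\theta)\Big].
$$

*Proof.* Fix $i$. Let $G'$ and $\theta'$ be the objective and its selected minimizer when $e_i$ is replaced by $\gamma_i$. Put $t=h_i(\widetilde\theta)$ and $t'=h_i(\theta')$. By (2),

$$
\big[G(\theta')-G(\widetilde\theta)\big]+\big[G'(\widetilde\theta)-G'(\theta')\big]=\frac1n\int_{t'}^{t}\big[\mathbb I(\gamma_i\le u)-\mathbb I(e_i\le u)\big]\,du .
$$

Both brackets on the left are nonnegative, and the integrand takes values in $\{0,\sigma_i\}$. If $\sigma_i(t-t')<0$, both brackets must therefore vanish. Each point then minimizes both objectives, and the tie-breaking rule gives $\widetilde\theta=\theta'$, a contradiction. Thus $\sigma_i(t-t')=|t-t'|$.

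Now $\bar G(\theta)-G(\theta)=n^{-1}\sum_ig_i(h_i(\theta))$, where $g_i(v)=\int_0^v[F_i(u)-\mathbb I(e_i\le u)]\,du$. Since $g_i$ is 1-Lipschitz,

$$
g_i(t)-g_i(t')\le\sigma_i(t-t').
$$

The variable $t'$ is bounded and independent of $e_i$, so $\mathbb E[g_i(t')]=\mathbb E[\sigma_it']=0$. Take expectations and average over $i$. ∎

**Remark 1.** The exchange argument in the first paragraph is the standard one of monotone comparative statics (Topkis, 1978). Replacing one observation is familiar from algorithmic stability (Bousquet and Elisseeff, 2002), where one bounds how far the fit moves. We need only the direction in which it moves. Removing an absolute value by ordering two points is also the central step in the proof of the contraction principle. Here the data supply the ordering.

**Remark 2.** Covariance formulas for optimism are developed by Efron (2004), and Giessing and He (2019) approximate the optimism of quantile regression. Gibbs et al. (2025) use leave-one-out sign relations for the check loss to correct coverage. We have not seen Lemma 2.1, or its use for estimation error, in earlier work.

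[^1]: The choice exists by compactness. To see that it is measurable, call the listed coordinates $c_0,\dots,c_{p+1}$ and induct on $k$. We have $c_k(\widetilde\theta)\le a$ exactly when the continuous function $G-\min_\Theta G+\sum_{l<k}|c_l-c_l(\widetilde\theta)|+(c_k-a)_+$ has infimum zero on a fixed countable dense subset of $\Theta$.

## 3 Theoretical Studies

Let $\mathcal A$ be the support of $\boldsymbol\beta^*$, let $s=|\mathcal A|$, and define

$$
M_0=\max_{1\le j\le p}\frac1n\sum_{i=1}^nx_{ij}^2,\qquad \mathcal C=\big\{\theta:\|\boldsymbol\Delta_{\mathcal A^c}\|_1\le3\|\boldsymbol\Delta_{\mathcal A}\|_1+|\delta|\big\}.
$$

For an integer $m\ge0$, let $J_m(\boldsymbol\Delta)$ consist of $\mathcal A$ and the indices of the $m$ entries of $\boldsymbol\Delta_{\mathcal A^c}$ that are largest in absolute value (all of them if $m>p-s$). We use the following conditions.

- **(A1)** The errors $e_i$ are independent, each $F_i$ is continuous, and $F_i(0)=\tau$.
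- **(A2)** For constants $\underline f,\bar f'>0$, we have $|F_i(u)-\tau|\ge\underline f|u|-\bar f'u^2/2$ for all $i$ and $u$.
- **(A3)** The restricted eigenvalue is positive:
$$
\kappa_m=\inf_{\theta\in\mathcal C\setminus\{0\}}\frac{\|\theta\|_n^2}{\delta^2+\|\boldsymbol\Delta_{J_m(\boldsymbol\Delta)}\|_2^2}>0 .
$$
- **(A4)** The nonlinearity coefficient is positive:
$$
q=\frac38\,\frac{\underline f^{3/2}}{\bar f'}\inf_{\theta\in\mathcal C\setminus\{0\}}\frac{\|\theta\|_n^3}{n^{-1}\sum_i|h_i(\theta)|^3}>0 .
$$

Note that $\kappa_0\ge\kappa_m$. These conditions follow from (C1)–(C6) of Tang et al. (2025), as used in their proof. Condition (A1) follows from independent sampling and (C3). Conditions (A3) and (A4) are (C5) and (C6) on their cone $\mathcal C_{3,1}$. Two conventions of that proof should be made explicit.

First, it conditions on the design, so the expectations over $\mathbf X$ in $M_0$, (C5) and (C6) are averages over $\mathbf x_1,\dots,\mathbf x_n$.

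Second, its display (14) uses (C4) through the Taylor expansion $F_i(u)-\tau=uf_i(0)+u^2f_i'(\bar u)/2$, where the density satisfies $f_i(0)\ge\underline f$ and $|f_i'|\le\bar f'$. This implies (A2). Condition (A2) also allows the jumps in the density of a jittered label. If $f_i\ge\underline f$ on $[-b,b]$, it holds with $\bar f'=\underline f/b$.

Section S2 shows that the statement is false if either convention is dropped.

**Theorem 3.1** (Tang et al., 2025). *Assume (A1)–(A4), and set*

$$
r=\frac8{\underline f}\left[16\sqrt{\frac{2M_0}{\kappa_0}}\sqrt{\frac{1+\log p}{n}}\,(2\sqrt s+1)+\lambda\sqrt{\frac s{\kappa_0}}\right],
$$

$$
p(\lambda)=2\exp\Big(-\frac{n\lambda^2}2\Big)+2p\exp\Big(-\frac{n\lambda^2}{2M_0}\Big)+\exp\Big[-16M_0\frac{s(1+\log p)}{\kappa_0}\Big].
$$

*Suppose that the growth condition $\underline fr/4\le\underline f^{1/2}q$ holds. Then, with probability at least $1-p(\lambda)$, every solution of (1) satisfies*

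$$
|\widehat\alpha-\alpha^*|\le\frac r{\sqrt{\kappa_m}}
\qquad\text{and, if } m\ge1,\qquad
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le\frac r{\sqrt{\kappa_m}}\sqrt{1+\frac{18s}m+\frac2m}.
$$

Taking $m=s$ and $\lambda=2\sqrt{M_0\log p/n}$ gives the rate $\sqrt{s\log p/n}$ when the remaining constants are fixed.

The proof applies Lemma 2.1 to the set consisting of the origin and the sphere of radius $r$ in $\mathcal C$. The lemma then bounds the probability that some point of the sphere fits as well as the truth.

The deterministic steps are standard. The cone and the final norm comparison come from Candès and Tao (2007) and Bickel et al. (2009). Localization by convexity and the cubic lower bound are used as in Belloni and Chernozhukov (2011). Retaining a negative term to absorb noise is in the spirit of offset complexities (Liang et al., 2015). Table 1 records what changes.

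**Table 1:** Tools used in the two proofs.

| Step | Tang et al. (2025) | This paper |
|---|---|---|
| Cone condition | Hoeffding's inequality | Hoeffding's inequality |
| Reduction to linear statistics | Symmetrization and contraction | Lemma 2.1 |
| Exponential failure probability | Maximal inequality and Massart's inequality | Integration of Hoeffding's bound |
| Curvature | Knight's identity and a two-regime bound | Integration of (A2) at one radius |

## 4 Conclusion and Limitations

The error bound behind QuanDA follows from the monotonicity of fitted values and Hoeffding's inequality. Lemma 2.1 uses no convexity of the penalty or the parameter set, so it applies unchanged to any continuous penalty. The argument does rely on a fixed design. For a random design it gives a conditional statement, and passing to population constants requires additional assumptions on the covariates.

## References

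A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, 39(1):82–130, 2011.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of lasso and Dantzig selector. *The Annals of Statistics*, 37(4):1705–1732, 2009.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

E. Candès and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35(6):2313–2351, 2007.

B. Efron. The estimation of prediction error: Covariance penalties and cross-validation. *Journal of the American Statistical Association*, 99(467):619–632, 2004.

I. Gibbs, J. J. Cherian, and E. J. Candès. Correcting the coverage bias of quantile regression. arXiv:2511.00820, 2025.

A. Giessing and X. He. On the predictive risk in misspecified quantile regression. *Journal of Econometrics*, 213(1):235–260, 2019.

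Y. Gu and H. Zou. Sparse composite quantile regression in ultrahigh dimensions with tuning parameter calibration. *IEEE Transactions on Information Theory*, 66(11):7132–7154, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

E. M. Khribch and B.-E. Chérief-Abdellatif. Convex order under a tail envelope. arXiv:2612.04017, 2026.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. *Biometrika*, 109(3):751–768, 2022.

Q. Tang, Y. Gu, and B. Wang. QuanDA: Quantile-based discriminant analysis for high-dimensional imbalanced classification. In *Advances in Neural Information Processing Systems*, 2025.

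D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

S. van de Geer. High-dimensional generalized linear models and the lasso. *The Annals of Statistics*, 36(2):614–645, 2008.

L. Wang. The $L_1$ penalized LAD estimator for high dimensional linear regression. *Journal of Multivariate Analysis*, 120:135–151, 2013.

# SUPPLEMENTARY MATERIAL

## S1 Proof of Theorem 3.1

We use the inequality of Hoeffding (1963): if $V_1,\dots,V_n$ are independent, have mean zero, and lie in intervals of lengths $d_1,\dots,d_n$, then $\Pr(\sum_iV_i>t)\le\exp(-2t^2/\sum_id_i^2)$ for $t>0$.

Abbreviate

$$
\mu=\sqrt{\frac{2M_0(1+\log p)}n},\qquad K=\frac{4\sqrt s+2}{\sqrt{\kappa_0}},\qquad \omega=e^{-n\lambda^2/(2M_0)},\qquad L=\frac{16M_0s(1+\log p)}{\kappa_0},
$$

so that

$$
\underline fr/4=16K\mu+2\lambda\sqrt{s/\kappa_0},\qquad p(\lambda)=2e^{-n\lambda^2/2}+2p\omega+e^{-L}.
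$$

We may assume $p(\lambda)<1$, which forces $s\ge1$ and $\omega<1/2$. Testing (A3) on a coordinate vector indexed by $\mathcal A$ gives $\kappa_0\le M_0$, so $L\ge16$.

**Lemma S1.1.** *Outside an event of probability at most $2e^{-n\lambda^2/2}+(2p-\frac12)\omega$, every $\theta$ with $G(\theta)\le0$ lies in $\mathcal C$.*

*Proof.* Put $x_{i0}=1$ and $\xi_j=n^{-1}\sum_i[\mathbb I(e_i\le0)-\tau]x_{ij}$. Bounding the loss and the active penalty terms below by their tangents at zero gives

$$
G(\theta)\ge\xi_0\delta+\sum_{j\in\mathcal A}(\xi_j+\lambda\operatorname{sign}\beta_j^*)\Delta_j+\sum_{j\in\mathcal A^c}(\xi_j\Delta_j+\lambda|\Delta_j|).
$$

By Hoeffding's inequality,

- $|\xi_0|\le\lambda/2$ fails with probability at most $2e^{-n\lambda^2/2}$;
- for $j\in\mathcal A^c$, $|\xi_j|\le\lambda/2$ fails with probability at most $2\omega$;
- for $j\in\mathcal A$, $|\xi_j+\lambda\operatorname{sign}\beta_j^*|\le3\lambda/2$ fails with probability at most $\omega+\omega^{25}\le3\omega/2$.

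When all of these hold, $G(\theta)\ge\frac\lambda2(\|\boldsymbol\Delta_{\mathcal A^c}\|_1-3\|\boldsymbol\Delta_{\mathcal A}\|_1-|\delta|)$. Since $s\ge1$, a union bound finishes the proof. ∎

**Lemma S1.2.** *Let $T=\{\theta\in\mathcal C:\|\theta\|_n=r\}$. The event $B$ that $G(\theta)\le0$ for some $\theta\in T$ has probability at most $(\omega+e^{-L})/7$.*

*Proof.* Let $\theta\in T$. By (A3), $|\delta|\le r/\sqrt{\kappa_0}$ and $\|\boldsymbol\Delta_{\mathcal A}\|_1\le r\sqrt{s/\kappa_0}$. The cone inequality then gives $\|\boldsymbol\Delta\|_1\le Kr$, so $T$ is compact.

By (A2), $\int_0^t[F_i(u)-\tau]\,du\ge\underline ft^2/2-\bar f'|t|^3/6$ for every $t$. Using (A4) and then the growth condition, we obtain

$$
\begin{aligned}
\bar G(\theta)&\ge\frac{\underline fr^2}2-\frac{\underline f^{3/2}r^3}{16q}+\lambda\big(\|\boldsymbol\Delta\|_1-2\|\boldsymbol\Delta_{\mathcal A}\|_1\big)\\
&\ge\frac{\underline fr^2}4-2\lambda r\sqrt{\frac s{\kappa_0}}+\lambda\|\boldsymbol\Delta\|_1
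=16K\mu r+\lambda\|\boldsymbol\Delta\|_1 .
\end{aligned} \tag{3}
$$

Let $\bar x_j$ and $\bar h$ be the averages over $i$ of $x_{ij}$ and $h_i(\theta)$, so that $|\bar h|\le r$. Define

$$
S_0=\frac1n\sum_i\sigma_i,\qquad S_j=\frac1n\sum_i\sigma_i(x_{ij}-\bar x_j),\qquad W=\max\Big\{\frac{|S_0|}{K\mu},\ \max_{1\le j\le p}\frac{|S_j|-\lambda}\mu\Big\}.
$$

Then $W\ge0$ and

$$
\frac1n\sum_i\sigma_ih_i(\theta)=S_0\bar h+\sum_{j=1}^pS_j\Delta_j\le2K\mu rW+\lambda\|\boldsymbol\Delta\|_1 . \tag{4}
$$

Apply Lemma 2.1 with $\Theta=T\cup\{0\}$. By the tie-breaking rule, $\widetilde\theta\in T$ on $B$ and $\widetilde\theta=0$ otherwise. The terms $\lambda\|\boldsymbol\Delta\|_1$ in (3) and (4) cancel, leaving

$$
0\ge\mathbb E\,G(\widetilde\theta)\ge\mathbb E\Big[\bar G(\widetilde\theta)-\frac1n\sum_i\sigma_ih_i(\widetilde\theta)\Big]\ge2K\mu r\,\mathbb E\big[(8-W)\mathbb I_B\big].
$$

Hence $7\Pr(B)\le\mathbb E(W-1)_+$. For $w\ge1$, Hoeffding's inequality gives

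$$
\Pr(W>w)\le2e^{-nK^2\mu^2w^2/2}+2p\,e^{-n(\lambda+\mu w)^2/(2M_0)}\le2e^{-Lw}+2p\,\omega\,(ep)^{-w},
$$

because $nK^2\mu^2/2\ge L$ and $(\lambda+\mu w)^2\ge\lambda^2+\mu^2w$. Integrating over $w\ge1$ yields

$$
7\Pr(B)\le\frac{2e^{-L}}L+\frac{2\omega}{e(1+\log p)}\le e^{-L}+\omega. \qquad ∎
$$

*Proof of Theorem 3.1.* The two exceptional events have total probability at most $p(\lambda)$. Work outside them, and let $\theta=(\delta,\boldsymbol\Delta)$ be any minimizer of $G$. Lemma S1.1 gives $\theta\in\mathcal C$. If $\|\theta\|_n\ge r$, then $r\theta/\|\theta\|_n$ lies in $T$ and has $G\le0$ by convexity, which is impossible outside $B$. So $\|\theta\|_n<r$, and with $J=J_m(\boldsymbol\Delta)$ condition (A3) gives

$$
\delta^2+\|\boldsymbol\Delta_J\|_2^2\le r^2/\kappa_m. \tag{5}
$$

This proves the bound on the intercept. For $m\ge1$, each entry of $\boldsymbol\Delta$ outside $J$ is at most $\|\boldsymbol\Delta_{\mathcal A^c}\|_1/m$ in absolute value. Therefore

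$$
\|\boldsymbol\Delta_{J^c}\|_2^2\le\frac{\|\boldsymbol\Delta_{\mathcal A^c}\|_1^2}m\le\frac{18s\|\boldsymbol\Delta_{\mathcal A}\|_2^2+2\delta^2}m\le\frac{18s+2}m\cdot\frac{r^2}{\kappa_m}.
$$

Adding (5) proves the bound on the slopes. ∎

## S2 Examples Concerning the Conditions

We show that both conventions in Section 3 are necessary. Let $D$ be a uniform sign and let $V$ be independent and uniform on $[-1,1]$. Set $X_1=D+V$ and $X_2=V$. Let $\eta=\Pr(Y=1\mid\mathbf X)$ take distinct values $\eta_\pm\in(0,1)$ according to the sign of $D$.

Given $\mathbf X$, the response $Z=Y+U$ has density $1-\eta$ on $(0,1)$ and $\eta$ on $(1,2)$. Each conditional quantile is a nonconstant affine function of $D=X_1-X_2$, so (C1)–(C3) hold with $s=2$.

**Example 1 (an almost-everywhere derivative bound is insufficient).** Take $p=2$, $\tau=1-1/(2n)$, $\eta_+=1/(3n)$, $\eta_-=1/(4n)$ and $\lambda=8/\sqrt n$. Both conditional quantiles are below 1, and we may take $\underline f=1/2$. Also $M_0\le4$, and $\kappa_m$ is bounded away from zero on a set of designs with probability tending to one.

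The density has derivative zero almost everywhere. If this permitted an arbitrarily small $\bar f'$, the growth condition would hold. The theorem would then give errors $O(n^{-1/2})$ with probability above $0.99$.

However, a solution of (1) has no positive residual. Otherwise, raising the intercept would change the summed loss at a rate of at most $n(1-\tau)-1<0$. With probability at least $1-e^{-1/8}>0.1$, some $z_i$ exceeds $3/2$. Its fitted value then misses the true quantile by more than $1/2$. The covariates are bounded, so this contradicts the claimed error bound.

**Example 2 (population moments are insufficient).** Take $\tau=1/2$, $\eta_+=3/7$ and $\eta_-=1/5$. The conditional median is $3/4+(X_1-X_2)/8$, and (A2) holds with $\underline f=1/2$ and $\bar f'=4$. Append $n^9$ independent symmetric covariates, each of absolute value $n^2$ with probability $n^{-8}$ and 1 otherwise. Their second and fourth moments lie in $[1,2]$.

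The population Gram matrix has eigenvalues bounded away from zero. By independence, every $\delta+\mathbf X^\top\boldsymbol\Delta$ has fourth moment at most three times its squared second moment. Thus the population versions of $\kappa_m$ and $q$ are bounded below, and that of $M_0$ is at most 2. For $\lambda=4\sqrt{\log p/n}$, the theorem with these constants would imply consistency.

With probability at least $1-ne^{-n/2}$, each row $i$ has an appended column equal to $\pm n^2$ in that row and $\pm1$ in all others. These columns form a square matrix $H$ with $\|H\mathbf b\|_1\ge(n^2-n)\|\mathbf b\|_1$ for all $\mathbf b$. Since $\|\mathbf z\|_1\le2n$, the coefficients $H^{-1}\mathbf z$ fit the data exactly and have $\ell_1$ norm at most $2/(n-1)$. Comparing objective values gives $\|\widehat{\boldsymbol\beta}\|_1\le2/(n-1)$. Hence $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\to\sqrt2/8$ in probability, and the estimator is inconsistent.
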